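\documentclass[preprint,nofootinbib,amsmath,amssymb,aps]{revtex4-1}

\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\yf}{y_{\mathrm{f}}}
\newcommand{\Cc}{\mathcal{C}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Img}{Im}

\begin{document}

\title{Elementary Proofs for the Data-Driven Control of Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Optimal controls for a linear network can be computed from recorded experiments, with no model of the dynamics. For noiseless data, Baggio, Bassett and Pasqualetti gave an exact formula for these controls, a compact form in the minimum-energy case, and a finite-sample error bound for a cheaper approximation, valid for output controllable networks excited by i.i.d.\ Gaussian inputs. Their proofs use pseudoinverse identities, a perturbation expansion, and estimates of the extreme singular values of Gaussian matrices. In this paper we prove the three statements by elementary means. The exact formulas follow from the Pythagorean theorem. The error bound follows from one Gram--Schmidt step and Markov's inequality, in the whole range where it is meaningful, and comes out free of the condition number of the network. Comparing the volumes of two balls makes it hold for all targets at once.
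\end{abstract}

\maketitle

\section{Introduction}

For many large networks, recording the response to a stimulus is much easier than building an accurate model. When the dynamics are linear, every linear combination of recorded trajectories is again a trajectory, so that the recordings can take the place of the model \cite{MR08,DPT20}. Baggio, Bassett and Pasqualetti \cite{BBP} used this principle to solve finite-horizon point-to-point control problems with quadratic cost, extending the minimum-energy results of Baggio, Katewa and Pasqualetti \cite{BKP}. Stochastic versions of the problem remain under study \cite{SK26}.

The main result of \cite{BBP} concerns noiseless data and has three parts. First, a closed-form expression returns the optimal control once the recorded inputs span the input space. Second, for the minimum-energy cost this expression collapses to two nested pseudoinverses. Third, for output controllable networks and i.i.d.\ Gaussian experiments, an expression with a single pseudoinverse approximates the minimum-energy control within an explicit error. The third part is the first theorem in the Supplement of \cite{BBP}.

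The shortest proofs of these statements that we know of are those in \cite{BBP,BKP}. The first part is obtained by describing the solutions of a singular least-squares problem. The second is obtained by deriving four auxiliary matrix identities and then checking the four Penrose equations. The third expands a perturbed inverse Gramian, estimates each factor in norm, and invokes a two-sided bound on the singular values of a Gaussian matrix. That bound rests in turn on Gaussian comparison and concentration theorems \cite{RV12}.

Related objects have been studied outside control theory. The exact formula is an instance of the weighted pseudoinverse of constrained least squares \cite{Elden82,Cerny09}. The approximate formula is a randomized sketch of a least-norm problem \cite{Tygert09}. For Gaussian sketches, Bartan and Pilanci computed its mean squared error \cite[Lemma 7]{BP20}, and the inverse chi-squared law for the shortest solution of a Gaussian linear system is given by Cartis and Otemissov \cite[Appendix A.5]{CO20}. Our Lemma~\ref{lem:law} combines that law with the conditioning argument usual in the analysis of Gaussian sketches; we prove it directly and claim no novelty for it. The idea of bounding a matrix norm through an independent random test vector is taken from Dixon \cite{Dixon83} and from Sankar, Spielman and Teng \cite{SST06}.

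In this paper, we prove all three parts by reading each pseudoinverse as the shortest solution of a linear system. For the first part this is the classical orthogonality principle, and the saving is modest. The second part becomes a one-line comparison of norms. For the third, which is the deepest, the shortest solution can be written down, and its error is a ratio of two scalar random variables. No matrix perturbation and no random matrix theorem is needed, and the resulting bound is stronger than the original. A separate theorem of \cite{BBP}, on noisy data, does not hold as printed in the preprint; we close with a counterexample and a substitute.

\section{Results}

\subsection{Network model and control problem}

The network obeys
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\qquad x(0)=0,
\end{equation}
with $x(t)\in\real^n$, $u(t)\in\real^m$ and $y(t)\in\real^p$. Fix a horizon $T$ and stack the input samples as $u=[u(T-1)^\tp\cdots u(0)^\tp]^\tp\in\real^{mT}$. Then $y(T)=\Cc u$, where $\Cc=[CB\ \ CAB\ \cdots\ CA^{T-1}B]$. A target $\yf$ is \emph{reachable} if $\yf\in\Img\Cc$, and the network is \emph{output controllable} if $\Cc$ has rank $p$. Given $Q\succeq0$ and $R\succ0$, the cost of $u$ is
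\[
J(u)=y_{1:T-1}^\tp\,Q\,y_{1:T-1}+u^\tp Ru,
\]
where $y_{1:T-1}$ stacks the outputs produced by $u$ at times $1,\dots,T-1$. Thus $J$ is a positive definite quadratic form, and each reachable target has a unique optimal control
\begin{equation}\label{eq:opt}
u^\star=\arg\min\{J(u):\ \Cc u=\yf\}.
\end{equation}

\subsection{Optimal controls from arbitrary experiments}

The data consist of $N$ noiseless experiments on \eqref{eq:sys}. Their inputs, intermediate outputs and final outputs form the columns of $U$, $Y_{1:T-1}$ and $Y$, respectively.\footnote{In \cite{BBP}, the matrices $U$, $Y$ and $\Cc$ are written $U_{0:T-1}$, $Y_T$ and $\Cc_T$. We use $\dagger$ for the Moore--Penrose pseudoinverse and $\|\cdot\|$ for the Euclidean and spectral norms.} Let $L$ be any matrix with $L^\tp L=Y_{1:T-1}^\tp QY_{1:T-1}+U^\tp RU$, and let the columns of $K$ be any basis of $\Ker Y$. The control proposed in \cite{BBP} is
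\begin{equation}\label{eq:dd}
\hat u=U\hat\alpha,\qquad \hat\alpha=\big(I-K(LK)^\dagger L\big)Y^\dagger\yf,
\end{equation}
where the term containing $K$ is zero if $\Ker Y=\{0\}$.

\subsubsection{Exact recovery and number of experiments}

The input $\hat u$ reaches the point of $\Img Y$ nearest to $\yf$, and it is the cheapest combination of the recorded inputs that does so. For a reachable target,
\begin{equation}\label{eq:iff}
\hat u=u^\star\quad\Longleftrightarrow\quad u^\star\in\Img U
\end{equation}
(Theorem~\ref{thm:exact} in the Supplement). In particular, $mT$ linearly independent inputs always suffice. In an output controllable network, recovering $u^\star$ for every target takes at least $p$ experiments, and $p$ linearly independent optimal ones are enough. To reach every target, possibly at a higher cost, it suffices to have $p$ experiments with linearly independent final outputs.\footnote{This is the sense in which the $p$ independent trials of \cite{BBP} must be understood, since independent inputs may all lie in $\Ker\Cc$.}

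\subsubsection{Exact and approximate minimum-energy controls}

Let $Q=0$ and $R=I$, so that $u^\star=\Cc^\dagger\yf$. Then, whatever the rank of the data (Theorem~\ref{thm:compact}),
\begin{equation}\label{eq:compact}
\hat u=(YU^\dagger)^\dagger\yf .
\end{equation}
A cheaper input with the same final output is
\begin{equation}\label{eq:approx}
\tilde u=UY^\dagger\yf .
\end{equation}
Suppose that the network is output controllable and that the entries of $U$ are i.i.d.\ Gaussian with zero mean and variance $\sigma^2>0$. Let $0<\delta<1$ and assume that
\begin{equation}\label{eq:eta}
\eta:=\sqrt{mT/N}+\sqrt{2\ln(1/\delta)/N}<1 .
\end{equation}
The theorem of \cite{BBP} states that $\tilde u\to u^\star$ almost surely as $N\to\infty$ and that, with probability at least $1-\delta$,
\begin{equation}\label{eq:old}
\|\tilde u-u^\star\|\le\frac{3\max(\eta,\eta^2)}{\sigma_{\min}(\Cc)}\left(1+\frac{1+\eta}{1-\eta}\,\kappa^2\right)\|\yf\|,
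\end{equation}
where $\kappa=\sigma_{\max}(\Cc)/\sigma_{\min}(\Cc)$ is the condition number of $\Cc$. The restriction $\eta<1$ is implicit there: for $\yf\ne0$, the right-hand side is undefined at $\eta=1$ and negative for $\eta>1$.

Under the same hypotheses we show (Theorem~\ref{thm:approx}) that each of the following holds with probability at least $1-\delta$:
\begin{align}
\|\tilde u-u^\star\|&\le 2\eta\,\|u^\star\| &&\text{for a given target},\label{eq:fixed}\\
\|\tilde u-u^\star\|&\le \frac{6\eta}{1-\eta^2}\,\|u^\star\| &&\text{for all targets simultaneously}.\label{eq:uniform}
\end{align}
Either bound implies \eqref{eq:old}. Indeed, $\kappa\ge1$ and $\|u^\star\|\le\|\yf\|/\sigma_{\min}(\Cc)$, so the right-hand side of \eqref{eq:old} is at least $6\eta\|u^\star\|/(1-\eta)$.

\subsubsection{Noisy data}

The second theorem in the Supplement of \cite{BBP} asserts that a variance-corrected version of \eqref{eq:dd} converges to $u^\star$ under i.i.d.\ measurement noise. We do not prove that statement, because the formula printed in the preprint can fail when the inputs are noisy. It is possible instead to apply \eqref{eq:dd} itself to corrected sample moments. This converges to $u^\star$ if the network is output controllable and the second-moment matrix of the true inputs has a positive definite limit (Proposition~\ref{prop:noise}). None of the preceding results depends on this point.

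\section{Discussion}

The proofs use the network only through the linearity of its input-output map. This also explains why the condition number disappears. The equation $\Cc u=\yf$ says that $u-u^\star\in\Ker\Cc$, a statement that does not involve the singular values of $\Cc$, and isotropic Gaussian inputs treat all subspaces of a given dimension alike. As a result, the law of the relative error of \eqref{eq:approx} depends only on $mT$, $p$ and $N$. The advantage of easily controlled networks noted in \cite{BBP} concerns the absolute error, and is accounted for by the factor $\|u^\star\|$.

Our approach has limitations. The finite-sample argument relies on Gaussian inputs, whereas the perturbation argument of \cite{BBP} could be paired with singular value estimates for other distributions. The constants in \eqref{eq:fixed} and \eqref{eq:uniform} were chosen to keep the proof short and are not optimized. For noisy data we give only an asymptotic statement.

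\section{Methods}

Besides Markov's inequality and the Borel--Cantelli lemma, Theorems~\ref{thm:exact}--\ref{thm:approx} use only the following facts.

\subsection{Superposition and pseudoinverses}

By linearity of \eqref{eq:sys}, the input $U\alpha$ produces the outputs $Y_{1:T-1}\alpha$ and $Y\alpha$. Therefore
\begin{equation}\label{eq:super}
Y=\Cc U,\qquad J(U\alpha)=\|L\alpha\|^2\quad\text{for all }\alpha\in\real^N.
\end{equation}
For any matrix $M$, the product $MM^\dagger$ is the orthogonal projector onto $\Img M$, and $M^\dagger b$ is the unique shortest solution $v$ of $Mv=MM^\dagger b$. Equivalently, it is the only solution in the row space of $M$ \cite{BIG03}.

\subsection{Gaussian vectors and scalar inequalities}

The coordinates of a standard Gaussian vector in any fixed orthonormal basis are independent standard Gaussian variables. A sum $X$ of the squares of $k$ such variables has the law $\chi^2_k$ (with $X=0$ if $k=0$), and $\mathbb{E}\,e^{sX}=(1-2s)^{-k/2}$ for $s<1/2$. Finally, by convexity and inspection of the endpoints,
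\begin{equation}\label{eq:scalar}
e^{t}\le1+2t,\qquad e^{-t/2}\le1-t/3\qquad(0\le t\le1).
\end{equation}

\section*{Supplement}

\subsection*{S1. The exact formula for arbitrary $Q\succeq0$ and $R\succ0$}

Call an input $u$ \emph{admissible} if $u\in\Img U$ and $\Cc u=YY^\dagger\yf$.

\begin{theorem}\label{thm:exact}
For any noiseless data and any $\yf\in\real^p$, the input $\hat u$ in \eqref{eq:dd} is the unique admissible input of least cost. If $\yf$ is reachable, then \eqref{eq:iff} holds.
\end{theorem}

\begin{proof}
Multiply $\hat\alpha$ by $Y$ and by $L$. Since $YK=0$,
\begin{equation}\label{eq:orth}
Y\hat\alpha=YY^\dagger\yf,\qquad
L\hat\alpha=\big(I-LK(LK)^\dagger\big)LY^\dagger\yf\ \perp\ \Img(LK).
\end{equation}
The first relation says that $\hat u$ is admissible. If $u=U\alpha$ is also admissible, then $\alpha-\hat\alpha\in\Ker Y=\Img K$, so the second relation and \eqref{eq:super} give
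\[
J(u)=J(\hat u)+J(u-\hat u).
\]
This proves the first claim. If $u^\star\in\Img U$, then $\yf\in\Img Y$. Hence all admissible inputs reach $\yf$ and $u^\star$ is the cheapest of them, that is, $u^\star=\hat u$. The converse holds because $\hat u\in\Img U$.
\end{proof}

Taking $U=I$ shows that $u^\star$ depends linearly on $\yf$, and the dependence is injective because $\Cc u^\star=\yf$. In an output controllable network the optimal controls thus form a subspace of dimension $p$. By \eqref{eq:iff}, they are all recovered exactly when $\Img U$ contains this subspace, which gives the counts stated in the Results. Experiments with known nonzero initial states, collected as the columns of $X_0$, reduce to the present case as in \cite{BBP}: multiplying the data on the right by a basis of $\Ker X_0$ yields experiments that start from rest.

\subsection*{S2. The compact formula for $Q=0$ and $R=I$}

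\begin{theorem}\label{thm:compact}
If $Q=0$ and $R=I$, then \eqref{eq:compact} holds for any noiseless data and any $\yf\in\real^p$.
\end{theorem}

\begin{proof}
Let $P=UU^\dagger$. The matrix $YU^\dagger=\Cc P$ has image $\Img Y$, so $(YU^\dagger)^\dagger\yf$ is the shortest solution of $\Cc Pv=YY^\dagger\yf$. One solution is $\hat u=P\hat u$. For any solution $v$ the input $Pv$ is admissible, and Theorem~\ref{thm:exact} gives $\|v\|\ge\|Pv\|\ge\|\hat u\|$.
\end{proof}

\subsection*{S3. The error of the approximate formula}

Assume that the network is output controllable. The minimum-energy controls are the vectors of the $p$-dimensional space $V=(\Ker\Cc)^\perp$. The error of \eqref{eq:approx} is $\tilde u-u^\star=Eu^\star$, where $E$ is the random linear map
\[
E:V\to\real^{mT},\qquad Ev=UY^\dagger\Cc v-v .
\]

\begin{lemma}\label{lem:law}
Let the network be output controllable, let $N\ge p$, and let $U$ have i.i.d.\ $\mathcal N(0,\sigma^2)$ entries with $\sigma>0$. For each unit vector $v\in V$, almost surely $\|Ev\|^2=X/Z$, where $X\sim\chi^2_{mT-p}$ and $Z\sim\chi^2_{N-p+1}$ are independent.
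\end{lemma}

\begin{proof}
Rescaling $U$ does not change $UY^\dagger$, so let $\sigma=1$. Choose an orthonormal basis $v_1,\dots,v_{mT}$ of $\real^{mT}$ such that $v_1=v$ and $v_1,\dots,v_p$ span $V$. The vectors $g_i=U^\tp v_i$ are independent standard Gaussian vectors in $\real^N$. The system $Y\alpha=\Cc v$ says that $U\alpha-v\perp V$, that is,
\[
g_1^\tp\alpha=1,\qquad g_2^\tp\alpha=\dots=g_p^\tp\alpha=0 .
\]
Let $h$ be the component of $g_1$ orthogonal to $g_2,\dots,g_p$. Given these $p-1$ vectors, $h$ is standard Gaussian in a subspace whose dimension is almost surely $N-p+1$, so $Z:=\|h\|^2\sim\chi^2_{N-p+1}$. The vector $h/\|h\|^2$ solves the system and lies in the span of $g_1,\dots,g_p$. It is therefore the shortest solution $Y^\dagger\Cc v$, and
\[
Ev=\frac{Uh}{\|h\|^2}-v=\frac1{\|h\|}\sum_{i>p}\xi_iv_i,\qquad \xi_i:=\frac{g_i^\tp h}{\|h\|}.
\]
Given $g_1,\dots,g_p$, the $\xi_i$ with $i>p$ are independent standard Gaussian variables. Hence $X:=\sum_{i>p}\xi_i^2$ has the law $\chi^2_{mT-p}$ and is independent of $Z$.
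\end{proof}

\begin{theorem}\label{thm:approx}
Let $Q=0$ and $R=I$, let the network be output controllable, and let the data be noiseless, with i.i.d.\ $\mathcal N(0,\sigma^2)$ entries in $U$ and $\sigma>0$. If $0<\delta<1$ and \eqref{eq:eta} holds, then each of \eqref{eq:fixed} and \eqref{eq:uniform}, and hence \eqref{eq:old}, holds with probability at least $1-\delta$. Moreover, $\tilde u\to u^\star$ almost surely as $N\to\infty$.
\end{theorem}

\begin{proof}
\emph{One target.} By \eqref{eq:eta}, $N>mT\ge p$ and $\eta^2N\ge mT+2\ln(1/\delta)$. For a unit vector $v\in V$, Lemma~\ref{lem:law}, Markov's inequality and \eqref{eq:scalar} give
\begin{equation}\label{eq:tail}
\begin{aligned}
\Pr(\|Ev\|>2\eta)&\le\mathbb{E}\,e^{X/4-\eta^2Z}=2^{(mT-p)/2}(1+2\eta^2)^{-(N-p+1)/2}\\
&\le e^{(mT-p-\eta^2(N-p))/2}\le\delta\,e^{-p(1-\eta^2)/2}.
\end{aligned}
\end{equation}
This proves \eqref{eq:fixed}. With $\delta=N^{-2}$ we have $\eta\to0$, and the Borel--Cantelli lemma gives almost sure convergence.

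\emph{All targets.} Put $c=(1-\eta^2)/3$. By \eqref{eq:scalar}, the bound in \eqref{eq:tail} is at most $\delta(1-c)^p$. Draw $\zeta$ uniformly from the unit ball of $V$, independently of $U$. If $w$ is a top right singular vector of $E$, then $\|E\zeta\|\ge\|E\|\,|w^\tp\zeta|$. The part of the unit ball where $|w^\tp\zeta|\ge c$ has relative volume at least $(1-c)^p$, because it contains the two halves of the ball of radius $1-c$, cut along $w^\perp$ and shifted by $\pm cw$. Conditioning on $U$ for the first inequality below, and on $\zeta$ (with $\|\zeta\|\le1$) for the second, we obtain
\[
(1-c)^p\,\Pr(\|E\|>2\eta/c)\le\Pr(\|E\zeta\|>2\eta)\le\delta(1-c)^p .
\]
Since $2\eta/c=6\eta/(1-\eta^2)$, this proves \eqref{eq:uniform}.
\end{proof}

The first paragraph of the proof already gives the theorem as stated in \cite{BBP}. We include the second because the argument in \cite{BBP} uses an event that does not depend on the target. Convergence, without a rate, also holds for any i.i.d.\ entries with zero mean and finite variance $\sigma^2>0$, by the argument of \cite{BKP}: almost surely $S_N:=UU^\tp/N\to\sigma^2I$, so for large $N$ we have $UY^\dagger=S_N\Cc^\tp(\Cc S_N\Cc^\tp)^{-1}\to\Cc^\dagger$.

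\subsection*{S4. A remark on noisy data}

Suppose now that $U$, $Y_{1:T-1}$ and $Y$ are obtained by adding three noise matrices to noiseless data with input matrix $\bar U$. The noise matrices are independent of each other and of $\bar U$, and each has i.i.d.\ entries with zero mean and finite variance. The variance of the input noise is known and denoted by $\sigma_U^2$.

We first give the counterexample. For $Q=0$, $R=I$, $\sigma_U=1$ and noiseless outputs, the corrected control in the second theorem of the preprint's Supplement reads
\[
u^{\mathrm{c}}=\big(I-M(M-NI)^\dagger_\varepsilon\big)UY^\dagger\yf,\qquad M=U(I-Y^\dagger Y)U^\tp,
\]
where the pseudoinverse discards singular values below a fixed $\varepsilon>0$. Take the scalar network $A=0$, $B=C=1$, with $T=2$ and $\yf=1$, so that $\Cc=[1\ \ 0]$ and $u^\star=[1\ \ 0]^\tp$. Let the columns of $\bar U$ be i.i.d.\ centered Gaussian vectors with covariance $\left[\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right]$. Almost surely, $UY^\dagger\to[1\ \ 1]^\tp$ and $M/N\to\mathrm{diag}(1,2)$. Thus $M/N$ has an eigenvalue $\mu_N\to2$ with a unit eigenvector $w_N\to[0\ \ 1]^\tp$. For large $N$,
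\[
w_N^\tp u^{\mathrm{c}}=\Big(1-\frac{\mu_N}{\mu_N-1}\Big)w_N^\tp UY^\dagger\longrightarrow-1,
\]
whereas $w_N^\tp u^\star\to0$. Hence $u^{\mathrm{c}}$ does not converge to $u^\star$.

The substitute is the classical bias compensation of errors-in-variables identification \cite{Sod07}, which \cite{BBP} also uses to correct \eqref{eq:compact}.

\begin{proposition}\label{prop:noise}
Under the above noise model, assume that the network is output controllable and that $\bar U\bar U^\tp/N\to S\succ0$ almost surely. Evaluate \eqref{eq:dd} with $(U,Y_{1:T-1},Y)$ replaced by
\[
\big(UU^\tp/N-\sigma_U^2I,\ \ Y_{1:T-1}U^\tp/N,\ \ YU^\tp/N\big).
\]
The resulting control converges almost surely to $u^\star$.
\end{proposition}

\begin{proof}
Condition on $\bar U$. Averages of products of two noise entries converge to their means by the strong law of large numbers. Each mixed term has the form $N^{-1}\sum_{i\le N}a_i\nu_i$, with i.i.d.\ noise $\nu_i$ and $\sum_{i\le N}a_i^2=O(N)$. Then $\sum_ia_i^2/i^2<\infty$, and the term tends to zero by Kolmogorov's criterion. The new data therefore converge to the noiseless data with input matrix $S$, for which \eqref{eq:dd} equals $u^\star$ by Theorem~\ref{thm:exact}.

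It remains to check that \eqref{eq:dd} is continuous at this limit. For all nearby data, $G=L^\tp L$ is positive definite and $Y$ has full row rank. The relations \eqref{eq:orth}, which hold for arbitrary matrices, then say that $Y\hat\alpha=\yf$ and $G\hat\alpha\in\Img Y^\tp$. So $\hat u=UG^{-1}Y^\tp(YG^{-1}Y^\tp)^{-1}\yf$, a continuous function of the data.
\end{proof}

\end{document}
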